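\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dQ}{\mathbb{Q}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqd}{\overset{d}{=}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\diag}{diag}

\title{A reflection principle behind the Brownian representation of the GUE spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

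\begin{abstract}
We give a short proof of Doumerc's theorem: the sums of the $k$ largest
eigenvalues of an $N\times N$ GUE matrix, $1\le k\le N$, have the same joint law
as the last-passage times of $k$ disjoint paths across $N$ independent standard
Brownian motions on $[0,1]$. The proof is a reflection at the first collision of
the Brownian motions. It needs neither the RSK correspondence, nor Greene's or
Burke's theorem, nor a transformation which orders the $N$ paths. Doumerc's
central-limit theorem for the Laguerre process of fixed size plays no part in it,
and is recovered separately from a coupling with an explicit error bound.
\end{abstract}

\section{Introduction}

Fix $N\ge1$ and let $\cH_N$ be the space of $N\times N$ Hermitian matrices. A
matrix from the Gaussian Unitary Ensemble (GUE) has density proportional to
$\exp(-\frac12\Tr H^2)$ on $\cH_N$. Call its eigenvalues
$\lambda_1\le\cdots\le\lambda_N$. Write $\Delta(y)=\prod_{i<j}(y_j-y_i)$, and let
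$\gamma$ be the standard Gaussian measure on $\dR^N$. The classical formula for the
eigenvalue density \cite[Theorem 2.5.2]{AGZ} says that, for every bounded measurable
symmetric function $\psi$,
\begin{equation}\label{weyl}
\dE\,\psi(\lambda)=c_N\int\psi(y)\,\Delta(y)^2\,\gamma(dy),
\end{equation}
where $c_N$ is the normalising constant.

Let $\cC$ be the space of continuous paths $f:[0,1]\to\dR^N$ with $f(0)=0$. For
$1\le k\le N$, the last-passage time of $k$ disjoint paths across $f$ is
\begin{equation}\label{omega}
\Om_k(f)=\max\sum_{p=1}^k\sum_{j=1}^N\big(f_j(t_j^p)-f_j(t_{j-1}^p)\big),
\end{equation}
where the maximum runs over the arrays satisfying
\begin{equation}\label{array}
0=t_0^p\le t_1^p\le\cdots\le t_N^p=1\quad(p\le k),\qquad
t_j^{p+1}\le t_{j-1}^p\quad(p<k,\ 1\le j\le N).
\end{equation}
Path $p$ travels on line $j$ during $[t_{j-1}^p,t_j^p]$, and path $p+1$ has left that
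line by the time path $p$ reaches it. Our aim is to prove that, for a standard
Brownian motion $B$ in $\dR^N$,
\begin{equation}\label{main}
\big(\Om_k(B)\big)_{1\le k\le N}\eqd
\big(\lambda_N+\cdots+\lambda_{N-k+1}\big)_{1\le k\le N}.
\end{equation}

The case $k=1$ is due to Baryshnikov \cite{Bar} and to Gravner, Tracy and Widom
\cite{GTW}; Warren \cite{War} gave a proof of it by intertwining. The full identity is
due to Doumerc \cite{Dou}. Following Johansson \cite{Joh}, he combines the
Robinson--Schensted--Knuth (RSK) bijection, Greene's theorem and the enumeration of
tableaux to reach the Laguerre Unitary Ensemble (LUE). He then applies an invariance
principle on one side and a matrix central-limit theorem on the other.
Benaych-Georges and Houdr\'e \cite{BH} bypass the LUE and also treat the minors, with
the same combinatorial input.

A second route starts from the representations of O'Connell and Yor \cite{OY} and of
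Bougerol and Jeulin \cite{BJ}. In its elementary form, one composes $N(N-1)/2$ Pitman
transforms, each acting on two adjacent lines. One proves that the output is ordered
and that it computes $\Om$, and one finds its law from the reversibility of queues or
from a bijection or duality. See \cite{OC,BBO,DOV} and the self-contained account of
Dauvergne, Nica and Vir\'ag \cite{DNV}.

We keep from the second route two facts about a single Pitman transform, and prove
both. The transforms are never composed. Instead, we start the Brownian motions from
nearby points and weight them by $\Delta$. The paths which collide cancel by a
reflection that leaves $\Om$ unchanged. On the other paths, $\Om$ can be read from the
endpoint, up to an error which vanishes as the starting points merge. The only results
quoted in the proof of (\ref{main}) are formula (\ref{weyl}), the strong Markov
property, and Donsker's theorem for the simple random walk on the line.

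Section \ref{s:refl} states the reflection principle, and Section \ref{s:eig} deduces
(\ref{main}) from it. Section \ref{s:clt}, which is independent of these, deals with
the limit theorems of \cite{Dou}. The theorems of Sections \ref{s:refl} and \ref{s:clt}
are proved in Section \ref{s:proofs}.

\section{The reflection principle}\label{s:refl}

The Pitman transform of a continuous real path $w$ with $w(0)=0$ is
\[
\cP w(t)=w(t)-2\min_{[0,t]}w .
\]
For $f\in\cC$ and $1\le i<N$, define $\cP_if\in\cC$ by replacing the difference
$f_{i+1}-f_i$ with its Pitman transform, while keeping the sum $f_i+f_{i+1}$ and the
other coordinates. We call a function $F$ on $\cC$ \emph{invariant} if
$F\circ\cP_i=F$ for every $i$.

Let $W=\{x\in\dR^N:x_1<\cdots<x_N\}$. For $x\in W$, put $B^x=x+B$ and let $\tau$ be the
first time $B^x$ leaves $W$, with $\tau=\infty$ if it stays in $W$ throughout $[0,1]$.

\begin{thm}\label{t:refl}
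Let $F:\cC\to\dR$ be bounded, measurable and invariant, and let $x\in W$. For every
measurable antisymmetric $g:\dR^N\to\dR$ of polynomial growth,
\begin{equation}\label{refl}
\dE\big[F(B)\,g(B^x(1));\,\tau>1\big]=\dE\big[F(B)\,g(B^x(1))\big].
\end{equation}
Moreover,
\begin{equation}\label{vand}
\dE\big[F(B)\,\Delta(B^x(1));\,\tau>1\big]=\Delta(x)\,\dE F(B).
\end{equation}
\end{thm}

Taking $F=1$ in (\ref{vand}) shows that
\[
d\dQ_x=\mathbf 1_{\{\tau>1\}}\,\frac{\Delta(B^x(1))}{\Delta(x)}\,d\dP
\]
defines a probability measure. Thus (\ref{vand}) says that an invariant functional has
the same law under $\dP$ as under $\dQ_x$, where the coordinates of $B^x$ do not
collide.

\begin{rem}
For $F=1$, identity (\ref{refl}) is the formula of Karlin and McGregor \cite{KM}.
Their reflection exchanges the two colliding paths after $\tau$, which would alter a
general $F$. However, only the two \emph{endpoints} need to be exchanged, and this can
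be done while keeping the Pitman transform fixed.
\end{rem}

This cancellation is the Brownian counterpart of the sign-reversing involution in
Littelmann's proof of his character formula \cite{Lit}. Biane, Bougerol and O'Connell
\cite{BBO} applied that formula to Brownian motion through a random-walk approximation,
and developed the continuous theory in \cite{BBO2}. Our contribution is to perform the
cancellation directly on Brownian paths carrying an invariant weight, and to extract
the law of $\Om$ through (\ref{vand}). We have not found this argument in the
literature.

\section{Consequences for the eigenvalues of GUE}\label{s:eig}

\subsection{The representation at a fixed time}

For $y\in\dR^N$, let $S_k(y)$ be the sum of the $k$ largest coordinates of $y$. Write
$S=(S_1,\dots,S_N)$ and $\Om=(\Om_1,\dots,\Om_N)$. The map $\Om$ is continuous for the
uniform norm. Identity (\ref{main}) reads as follows.

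\begin{thm}[Doumerc]\label{t:main}
For every $N\ge1$, the random vectors $\Om(B)$ and $S(\lambda)$ have the same law.
\end{thm}

Iterating the second condition in (\ref{array}) gives
\begin{equation}\label{forced}
t_j^p=0\ \text{ for } j<p,\qquad t_j^p=1\ \text{ for } j\ge N-k+p .
\end{equation}
Hence the substitution $t_j^p=s_{j-p+1}^p$ identifies our arrays with the subdivisions
used in \cite{Dou}, and $\Om_k(B)$ is the variable called $\Om_k^{(N)}$ there.

We need two deterministic properties of $\Om$. The first is the known isometry property
of the Pitman transform \cite{NY,BBO,DOV}; see also \cite[Section 3]{DNV}.

\begin{lem}\label{l:det}
\textup{(a)} Each $\Om_k$ is invariant.

\textup{(b)} If $f\in\cC$ and $x+f(t)\in W$ for all $t\in[0,1]$, then
$|\Om_k(f)-S_k(x+f(1))|\le3N|x|$.
\end{lem}

\begin{proof}
(a) For a real path $w$ and $s\le t$, put
\[
d_w(s,t)=w(s)+w(t)-2\min_{[s,t]}w .
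\]
We first check that $d_{\cP w}=d_w$. Let $m(t)=\min_{[0,t]}w$. If $m(t)=m(s)$, then
$\cP w-w$ is constant on $[s,t]$ and the equality is clear. Otherwise
$\min_{[s,t]}w=m(t)$. In that case $\cP w\ge-m\ge-m(s)$ on $[s,t]$, with equality at the
first time $v\ge s$ such that $w(v)=m(s)$. Therefore
\[
d_{\cP w}(s,t)=w(s)-2m(s)+w(t)-2m(t)+2m(s)=d_w(s,t).
\]

Now let $w=f_{i+1}-f_i$ and $h=f_i+f_{i+1}$. In an admissible array, freeze all the
times except $u^p=t_i^p$, $1\le p\le k$, and write $a^p=t_{i-1}^p$, $b^p=t_{i+1}^p$.
Lines $i$ and $i+1$ contribute
\[
\frac12\sum_{p}\big(h(b^p)-h(a^p)+w(a^p)+w(b^p)-2w(u^p)\big)
\]
to (\ref{omega}), and the other terms do not involve the $u^p$. By (\ref{array}), the
$u^p$ range independently over the intervals $[\ell_p,r_p]$, where
\[
r_1=b^1,\qquad \ell_k=a^k,\qquad
\ell_p=\max(a^p,b^{p+1}),\quad r_{p+1}=\min(a^p,b^{p+1})\quad(p<k).
\]
The $2k$ numbers $\ell_p,r_p$ are a rearrangement of the $2k$ numbers $a^p,b^p$. So the
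maximal contribution is
\[
\frac12\sum_p\big(h(b^p)-h(a^p)+d_w(\ell_p,r_p)\big),
\]
which is unchanged when $w$ is replaced with $\cP w$. Maximising over the frozen times
gives $\Om_k(\cP_if)=\Om_k(f)$.

(b) Let $n=N-k+p$. By (\ref{forced}), the weight of path $p$ is
\[
f_n(1)+\sum_{j<n}(f_j-f_{j+1})(t_j^p)\le f_n(1)+x_n-x_1 .
\]
The array in which each path $p$ spends all its time on line $N-k+p$ is admissible, and
gives that path the weight $f_n(1)$. Thus
$0\le\Om_k(f)-\sum_{n>N-k}f_n(1)\le2k|x|$. It remains to note that
$S_k(x+f(1))=\sum_{n>N-k}(x_n+f_n(1))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Let $\varphi:\dR^N\to\dR$ be bounded and Lipschitz. The function $\psi=\varphi\circ S$
is symmetric, so $\psi\Delta$ is antisymmetric. For $x\in W$,
\begin{align*}
\dE\,\varphi(\Om(B))
&=\dE_{\dQ_x}\varphi(\Om(B))
&&\text{by (\ref{vand}) and Lemma \ref{l:det}(a),}\\
&=\dE_{\dQ_x}\psi(B^x(1))+O(|x|)
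&&\text{by Lemma \ref{l:det}(b),}\\
&=\frac{\dE\big[(\psi\Delta)(B^x(1))\big]}{\Delta(x)}+O(|x|)
&&\text{by (\ref{refl}) with $F=1$, $g=\psi\Delta$.}
\end{align*}
The law of $B^x(1)$ is $e^{\langle x,y\rangle-|x|^2/2}\gamma(dy)$. Averaging over the
permutations of $y$, we obtain
\[
\dE\,\varphi(\Om(B))=\frac{e^{-|x|^2/2}}{N!}\int\psi(y)\,\Delta(y)\,
\frac{\det(e^{x_iy_j})}{\Delta(x)}\,\gamma(dy)+O(|x|).
\]
Choose $x=\eps(0,1,\dots,N-1)$ with $0<\eps\le1$. The determinant is then of Vandermonde
type, and
\[
\frac{\det(e^{x_iy_j})}{\Delta(x)}
=\prod_{i<j}\frac{e^{\eps y_j}-e^{\eps y_i}}{\eps\,(j-i)}
\ \underset{\eps\to0}{\longrightarrow}\ \frac{\Delta(y)}{\prod_{i<j}(j-i)} .
\]
Each factor is at most $|y_j-y_i|e^{|y_i|+|y_j|}$ in absolute value. By dominated
convergence,
\[
\dE\,\varphi(\Om(B))=c\int\varphi(S(y))\,\Delta(y)^2\,\gamma(dy)
\]
for a constant $c$ which does not depend on $\varphi$. The choice $\varphi=1$ shows that
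$c=c_N$. By (\ref{weyl}), the right-hand side is $\dE\,\varphi(S(\lambda))$.
\end{proof}

\subsection{The process version}

One more classical input gives the known extension of (\ref{main}) to processes
\cite{OY,BBO}. Let $X$ be Hermitian Brownian motion, that is, the Brownian motion in
$\cH_N$ started at $0$ for which $X(1)$ is a GUE matrix. Let $l(H)$ be the vector of
eigenvalues of $H$ in increasing order. Dyson's theorem \cite{Dys}, in its form as a Doob
transform \cite{Gra}, states that for $x\in W$ the process
$(l(\diag(x)+X(t)))_{0\le t\le1}$ has the law of $B^x$ under $\dQ_x$.

Write $\Om(f,t)=\Om(f(t\,\cdot))$ for the last-passage times over $[0,t]$.

\begin{cor}
The processes $(\Om(B,t))_{0\le t\le1}$ and $(S(l(X(t))))_{0\le t\le1}$ have the same law.
\end{cor}

\begin{proof}
Each $\cP_i$ commutes with $f\mapsto f(t\,\cdot)$, so $f\mapsto\Om(f,\cdot)$ is invariant.
Let $\varphi$ be bounded and Lipschitz on $C([0,1],\dR^N)$. By (\ref{vand}),
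Lemma \ref{l:det}(b) and Dyson's theorem,
\[
\dE\,\varphi(\Om(B,\cdot))=\dE_{\dQ_x}\varphi(S(B^x))+O(|x|)
=\dE\,\varphi\big(S(l(\diag(x)+X))\big)+O(|x|).
\]
Since $S\circ l$ is Lipschitz, the result follows as $x\to0$ in $W$.
\end{proof}

\section{The central-limit theorem}\label{s:clt}

The proof of Theorem \ref{t:main} does not involve the LUE, so we neither use nor reprove
Johansson's identity for exponential weights. The passage from LUE to GUE
\cite[Section 2]{Dou} is of independent interest, and it also has a short proof.

For $M\ge N$, let $A$ be an $N\times M$ matrix of independent complex Brownian motions
started at $0$, normalised by $\dE|A_{ij}(t)|^2=t$. The Laguerre process is $Y=AA^*$, and
$Y(1)$ is an LUE matrix. Set $\|H\|^2=\Tr HH^*$ and
\[
Z_M(t)=\frac{Y(t)-Mt\Id}{\sqrt M}.
\]

\begin{thm}\label{t:clt}
For every $M\ge N$, the probability space of $A$ carries a process $\widetilde Z_M$ with
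the law of $(X(t^2))_{t\ge0}$ such that, for all $T>0$,
\[
\dE\sup_{t\le T}\|Z_M(t)-\widetilde Z_M(t)\|^2\le\frac{8N^3T^2}{M}.
\]
In particular, for fixed $N$ and $M\to\infty$, the process $Z_M$ converges weakly to
$(X(t^2))_{t\ge0}$ in $C(\dR_+,\cH_N)$, and $Z_M(1)$ converges in law to a GUE matrix.
\end{thm}

The proof uses the stochastic differential equation of Bru \cite{Bru}, whose complex form
is studied in \cite{Dem}. We derive the equation and replace its coefficient with the
deterministic limit. This standard device makes the separate study of tightness and of
finite-dimensional laws unnecessary.

\section{Proofs}\label{s:proofs}

The following symmetry, and its proof by counting walks, go back to Pitman \cite{Pit}.

\begin{lem}\label{l:sym}
If $w$ is a real Brownian motion on $[0,T]$, started at $0$ and without drift, then
$(\cP w,w(T))\eqd(\cP w,-w(T))$.
\end{lem}

\begin{proof}
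By a walk we mean a path from $0$ with steps $\pm1$, interpolated linearly. If $w$ is a
walk, then $r=\cP w$ is a non-negative walk. It takes the same steps as $w$, except that
it goes up when $w$ goes down from its running minimum. Also, $w$ is at its running
minimum at time $n$ exactly when $w(n)=-r(n)$.

Let $r$ be a non-negative walk of length $n$ ending at $h$. We claim that $w\mapsto w(n)$
is a bijection from the walks with $\cP w=r$ onto $I_h=\{-h,-h+2,\dots,h\}$. This holds
for $n=0$. If $r$ is extended by an up step, its preimages are obtained by extending any
old preimage upwards, or the one ending at $-h$ downwards. Their endpoints form
$(I_h+1)\cup\{-h-1\}=I_{h+1}$. If $r$ is extended by a down step, its preimages are
obtained by extending downwards any old preimage except the one ending at $-h$. Their
endpoints form $I_{h-1}$. This proves the claim by induction.

Since $I_h=-I_h$, the lemma holds for the simple random walk. The map $\cP$ is continuous
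for the uniform norm and commutes with positive scalings of time and space, so Donsker's
theorem gives the Brownian case.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:refl}]
Let $(\cF_t)$ be the filtration of $B$, and let $s_i$ exchange coordinates $i$ and $i+1$.
Let $\sigma\le1$ be a stopping time and put $\xi=B(1)-B(\sigma)$. Let $E\in\cF_\sigma$ be
an event on which $B_{i+1}-B_i$ is at its running minimum at time $\sigma$. We claim that,
on $E$ and conditionally on $\cF_\sigma$,
\begin{equation}\label{swap}
(F(B),\xi)\eqd(F(B),s_i\xi).
\end{equation}
Indeed, given $\cF_\sigma$, the path $B'=B(\sigma+\cdot)-B(\sigma)$ is a Brownian motion on
$[0,1-\sigma]$ with endpoint $\xi$. The difference $B'_{i+1}-B'_i$ is independent of the
sum $B'_i+B'_{i+1}$ and the other coordinates, so Lemma \ref{l:sym} gives
$(\cP_iB',\xi)\eqd(\cP_iB',s_i\xi)$. On $E$ we have
\[
\cP_iB(\sigma+t)=\cP_iB(\sigma)+\cP_iB'(t),\qquad0\le t\le1-\sigma .
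\]
Hence $F(B)=F(\cP_iB)$ is a measurable function of $B|_{[0,\sigma]}$ and $\cP_iB'$, which
proves (\ref{swap}).

To obtain (\ref{refl}), split $\{\tau\le1\}$ into the events $E_i$ on which $i$ is the
smallest index with $B^x_i(\tau)=B^x_{i+1}(\tau)$. On $E_i$, the difference $B_{i+1}-B_i$
reaches the negative level $x_i-x_{i+1}$ for the first time at $\tau$. So (\ref{swap})
applies with $\sigma=\tau\wedge1$ and $E=E_i$. On this event $s_i$ fixes $B^x(\tau)$, whence
\[
g(B^x(\tau)+s_i\xi)=g(s_iB^x(1))=-g(B^x(1)).
\]
Thus $\dE[F(B)g(B^x(1));E_i]$ equals its own opposite, and vanishes. Summing over $i$ gives
(\ref{refl}).

To obtain (\ref{vand}), apply (\ref{swap}) with $\sigma=0$. It shows that the polynomial
\[
q(x)=\dE\big[F(B)\,\Delta(x+B(1))\big],\qquad x\in\dR^N,
\]
satisfies $q(s_ix)=-q(x)$ for every $i$. Being antisymmetric, $q$ is divisible by $\Delta$.
So is $q-\dE[F(B)]\,\Delta$, which has lower degree than $\Delta$ and is therefore zero.
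Together with (\ref{refl}) for $g=\Delta$, this gives (\ref{vand}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:clt}]
Since $M\ge N$, almost surely $Y(s)$ is invertible for almost every $s$. At such times put
$U=A^*Y^{-1/2}$, so that $U^*U=\Id$; put $U=0$ otherwise. The $N\times N$ martingale
$\beta=\int dA\,U$ satisfies
\[
d\beta_{ij}\,d\overline{\beta_{kl}}=\delta_{ik}\delta_{jl}\,dt,\qquad
d\beta_{ij}\,d\beta_{kl}=0 .
\]
By L\'evy's characterisation, its entries are independent standard complex Brownian motions.
We have $dA\,A^*=d\beta\,Y^{1/2}$, and It\^o's formula gives
$dY=dA\,A^*+A\,dA^*+M\Id\,dt$. Therefore
\[
Z_M=G+G^*,\qquad G(t)=\int_0^td\beta(s)\,\big(Y(s)/M\big)^{1/2}.
\]
Define $\widetilde Z_M=\widetilde G+\widetilde G^*$ with
$\widetilde G(t)=\int_0^t\sqrt s\,d\beta(s)$. The process $\widetilde G$ has the law of
$(\beta(t^2)/\sqrt2)_{t\ge0}$, so $\widetilde Z_M$ has the law of $(X(t^2))_{t\ge0}$.

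Apply the inequality $|\sqrt a-\sqrt s|\le|a-s|/\sqrt s$ to the eigenvalues of $Y(s)/M$.
Each entry of $Y(s)/M-s\Id$ is an average of $M$ independent centred variables of variance
$s^2$, so
\[
\dE\big\|(Y(s)/M)^{1/2}-\sqrt s\Id\big\|^2
\le\frac1s\,\dE\big\|Y(s)/M-s\Id\big\|^2=\frac{N^2s}{M}.
\]
Since $\|Z_M-\widetilde Z_M\|\le2\|G-\widetilde G\|$, Doob's inequality and It\^o's isometry
yield
\[
\dE\sup_{t\le T}\|Z_M(t)-\widetilde Z_M(t)\|^2
\le16\,\dE\|G(T)-\widetilde G(T)\|^2
\le16N\int_0^T\frac{N^2s}{M}\,ds=\frac{8N^3T^2}{M}.
\]
The law of $\widetilde Z_M$ does not depend on $M$, and the convergence statements follow.
\end{proof}

\end{document}
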